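# Triangularly-Guarded Tuple Generating Dependencies: Undecidability and Failure of the Finite Model Property

Claude

*Autonomous unpublished manuscript*

## Abstract

Asuncion and Zhang introduced the *triangularly-guarded* (TG) class of tuple-generating dependencies. They claimed that it has the finite model property and decidable conjunctive query answering. We show that both claims are false for the class as they define it. We give four rules in TG, one fact and one query that have a countermodel but no finite countermodel. We also give a fixed rule set in TG and a fixed atomic query whose entailment is undecidable when the database is the only input. Finally, we prove decidability under a different hypothesis: any two cyclically-affected variables shared by the body and the head of a rule occur together in a body atom. This hypothesis covers their motivating example once one rule head is split, but it does not cover all sticky sets.

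## 1 Introduction

In ontological query answering, a database $D$ is supplemented by a set $\Sigma$ of *tuple-generating dependencies* (TGDs), and one asks whether a conjunctive query $Q$ holds in every model of $D\cup\Sigma$. The problem is undecidable for arbitrary TGDs [Beeri and Vardi, 1981]. It becomes decidable for the *weakly-acyclic* [Fagin et al., 2005], *guarded* and *weakly-guarded* [Calì et al., 2013], *sticky* [Calì et al., 2012], *shy* [Leone et al., 2012] and *glut-guarded* [Krötzsch and Rudolph, 2011] classes. For guarded and for sticky rules, a query that is not entailed even has a finite countermodel [Bárány et al., 2014; Gogacz and Marcinkowski, 2017].

These conditions do not combine freely [Baget et al., 2011; Gottlob et al., 2013]. Asuncion and Zhang [2018a] proposed the *triangularly-guarded* class TG as a common generalization. Their main result asserts that TG has the finite model property and decidable query answering (their Theorems 3 and 5(2)). It rests on a "bounded nulls" statement (their Theorem 2). The main claims are repeated in [Asuncion and Zhang, 2018b].

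This result cannot be given a simpler proof, because it is false. The following example shows what goes wrong.

**Example 1.** Let $\Sigma_<$ consist of the rules

$$
\begin{aligned}
\sigma_e:\quad& \mathsf e(X,Y)\to\exists Z\,\mathsf e(Y,Z),\\
\sigma_p:\quad& \mathsf e(X,X')\wedge\mathsf e(Y,Y')\to\exists W\,\mathsf p(X,Y,W),\\
\sigma_1:\quad& \mathsf e(X,Y)\wedge\mathsf p(X,Y,W)\to\mathsf m(W),\\
\sigma_2:\quad& \mathsf p(X,Y,W)\wedge\mathsf m(W)\wedge\mathsf e(Y,Z)\wedge\mathsf p(X,Z,W')\to\mathsf m(W').
\end{aligned}
$$

Let $D_<=\{\mathsf e(c_0,c_1)\}$ and $Q_<=\exists X\,\exists W\,(\mathsf p(X,X,W)\wedge\mathsf m(W))$.

The first rule builds an infinite path, and the second gives a name $W$ to each pair of its points. The last two compute the transitive closure of the path as a *unary* property of names. The TG condition looks for recursion through head atoms that contain two variables, so it does not detect this computation.

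The ingredients are known. Example 1 is Example 2 of [Asuncion and Zhang, 2018a] with its binary relation stored on names of pairs, which is the familiar device of reification. Cross products such as $\sigma_p$ are a known obstacle for guarded languages [Bourhis et al., 2017]. Simulating a machine on a grid is standard [Calì et al., 2013]. The closest argument we know is that of Ostropolski-Nalewaja and Rudolph [2024], who prove undecidability of path queries over first-order rewritable rules. Our contribution is to show that such constructions lie inside TG. We know of no earlier refutation of the claims above.

Section 2 fixes the notation. Section 3 recalls TG and proves the membership lemma that we need. Section 4 gives the counterexamples, proves decidability under a different hypothesis, and concludes.

## 2 Preliminaries

### 2.1 Basic notions and notations

Terms are constants, variables or labeled nulls. An *$\mathsf r$-atom* is an expression $\mathsf r(t_1,\dots,t_n)$, and $\mathsf r[1],\dots,\mathsf r[n]$ are the *positions* of $\mathsf r$. A *database* is a finite nonempty set of atoms over constants. We write $S\eta$ for the result of applying a substitution $\eta$ to $S$. Substitutions never change predicates.

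### 2.2 TGDs, BCQ-Ans and the chase

A TGD is a sentence $\forall\mathbf X\mathbf Y\,(\Phi(\mathbf X,\mathbf Y)\to\exists\mathbf Z\,\Psi(\mathbf Y,\mathbf Z))$. Its *body* $\Phi$ and *head* $\Psi$ are nonempty conjunctions of atoms over variables, which we also treat as sets. The variables $\mathbf Y$ common to both form its *frontier*. Rule sets are finite, and different rules are understood to have different variables.

A *boolean conjunctive query* (BCQ) is an existentially closed conjunction of atoms. *BCQ-Ans* is the problem of deciding whether $D\cup\Sigma\models Q$. A *countermodel* is a model of $D\cup\Sigma\cup\{\neg Q\}$. The *finite model property* says that there is a finite countermodel whenever there is a countermodel.

We use the Skolem version of the chase. Starting from $D$, it fires each rule, in a fair order, once for each frontier value $\mathbf t$ that extends to a match of the body. Firing adds the head, with each existential variable $Z$ replaced by a new null named $f_Z(\mathbf t)$. The result $\mathsf{chase}(D,\Sigma)$ is a model of $D\cup\Sigma$ that satisfies exactly the entailed BCQs [Deutsch et al., 2008].

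Atoms of $D$ have *level* $0$. The level of any other atom is one more than the largest level of the body atoms from which it was first derived. The set $\mathsf{chase}^N(D,\Sigma)$ of atoms of level at most $N$ is finite, by induction on $N$.

### 2.3 Cyclically-affected variables

We state these notions in the style of Krötzsch and Rudolph [2011]. Among our proofs, only that of Theorem 4 uses them.

For an existential variable $Z$, let $\Omega_Z$ be the least set of positions such that:

- it contains the head positions of $Z$;
- if it contains all body positions of a frontier variable, it contains all head positions of that variable.

Draw an edge $Z\to Z'$ if the rule of $Z'$ has a frontier variable whose body positions all lie in $\Omega_Z$. Call $Z$ *cyclic* if it lies on a cycle of this graph or is reachable from one. A variable of a set of atoms $B$ is *cyclically-affected* if, for some cyclic $Z$, all its positions in $B$ lie in $\Omega_Z$. For a variable of a rule, $B$ is the body.

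## 3 Triangularly-Guarded (TG) TGDs

### 3.1 TGD extensions and triangular-components

The next three definitions restate Definitions 1–3 of [Asuncion and Zhang, 2018a].

**Definition 1 (TGD extension).** The *extension* $\Sigma^+$ is the least set of pairs that contains $\langle\text{body},\text{head}\rangle$ for every rule of $\Sigma$ and is closed under the following step. Take $\langle B_1,H_1\rangle$ and $\langle B_2,H_2\rangle$ in $\Sigma^+$, renamed apart. Take nonempty subsets $H_1'\subseteq H_1$ and $B_2'\subseteq B_2$, and a most general unifier $(\eta_1,\eta_2)$ with $H_1'\eta_1=B_2'\eta_2$. Add the pair

$$\big\langle\, B_1\eta_1\cup(B_2\eta_2\setminus B_2'\eta_2),\ H_2\eta_2\,\big\rangle. \tag{1}$$

The original definition also restricts the ranges of $\eta_1$ and $\eta_2$. This can only remove pairs, so it does not affect our membership proofs. It leaves implicit that the unified subsets are nonempty. Proposition 1 gives counterexamples that do not depend on this convention.

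**Definition 2 (Recursive triangular-components).** A *recursive triangular-component* (RTC) is a tuple $(\langle B,H\rangle,\langle\mathbf a,\mathbf b,\mathbf c\rangle,\langle X,Z\rangle,\mathbf a')$ such that:

1. $\langle B,H\rangle\in\Sigma^+$;
2. $\mathbf a$ and $\mathbf b$ are distinct atoms of $B$, and $\mathbf c\in H$;
3. $\mathbf a'$ is a substitution instance of $\mathbf a$, and either (a) $\mathbf c=\mathbf a'$, or (b) $\mathbf c\in B'\eta$ and $\mathbf a'\in H'\eta$ for some $\langle B',H'\rangle\in\Sigma^+$ and some substitution $\eta$;
4. $X$ and $Z$ are distinct cyclically-affected variables of $B$, where $X$ occurs in $\mathbf a$, $\mathbf c$ and $\mathbf a'$, and $Z$ occurs in $\mathbf b$ and $\mathbf c$;
5. $\mathbf a$ and $\mathbf b$ are joined in $B$ by a chain of atoms that meets certain linking and marking requirements.

We omit the details of Condition 5, since in our examples Conditions 1–4 already cannot be met.

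**Definition 3 (Triangularly-guarded TGDs).** A set $\Sigma$ is in TG if, in each of its RTCs, some atom of $B$ contains both $X$ and $Z$.

In particular, a set with no RTC is in TG.

### 3.2 A family of triangularly-guarded TGDs

**Lemma 1 (Unary heads).** *Let $\Sigma$ consist of $\sigma_e$, $\sigma_p$ and any rules whose head is a single atom with a unary predicate. Then $\Sigma$ has no RTC, and so $\Sigma\in\mathrm{TG}$.*

*Proof.* We first show that in every $\langle B,H\rangle\in\Sigma^+$ the set $H$ is a single atom, and:

- (i) if $H$ is an $\mathsf e$-atom, then $B$ is a single $\mathsf e$-atom;
- (ii) if $H$ is a $\mathsf p$-atom, then $B$ contains only $\mathsf e$-atoms.

This holds for the rules of $\Sigma$. Consider a pair (1) formed from two pairs for which it holds. The new head is a single atom with the predicate of $H_2$. If that predicate is unary, there is nothing more to check.

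Otherwise $B_2$ contains only $\mathsf e$-atoms. The atom of $H_1$ unifies with one of them, so it is an $\mathsf e$-atom, and $B_1$ is a single $\mathsf e$-atom by (i). Hence the new body contains only $\mathsf e$-atoms, which gives (ii). If $H_2$ is an $\mathsf e$-atom, then $B_2$ is a single atom and $B_2'=B_2$. The new body is then $B_1\eta_1$, which gives (i).

Now suppose that an RTC exists. By Condition 4, $\mathbf c$ contains two distinct variables, so it is an $\mathsf e$-atom or a $\mathsf p$-atom. By Condition 2, $B$ has at least two atoms, so (i) forces $\mathbf c$ to be a $\mathsf p$-atom. By (ii), $\mathbf a$ is an $\mathsf e$-atom, and hence so is its instance $\mathbf a'$. Thus Condition 3(a) fails. Condition 3(b) would require a pair with an $\mathsf e$-atom as head and a $\mathsf p$-atom in its body, contrary to (i). ∎

In [Asuncion and Zhang, 2018b], an extension step unifies one head atom with one body atom, and the conditions on RTCs are otherwise the same. For single-atom heads this is a special case of Definition 1. So the sets in Lemma 1 have no RTC under those definitions either.

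**Example 2 (The grid).** Let $G$ be the structure on the disjoint union of $\mathbb N$ and $\mathbb N^2$ in which each constant $c_k$ denotes $k$, and

$$\mathsf e=\{(i,i+1)\mid i\in\mathbb N\},\qquad \mathsf p=\{(i,j,\langle i,j\rangle)\mid i,j\in\mathbb N\}.$$

It satisfies $\sigma_e$ and $\sigma_p$. Let $G_<$ be its expansion by $\mathsf m=\{\langle i,j\rangle\mid i<j\}$.

Up to the names of nulls, $G_<$ is $\mathsf{chase}(D_<,\Sigma_<)$. Indeed, $\sigma_e$ creates the nulls $2,3,\dots$, and $\sigma_p$ creates one null $\langle i,j\rangle$ for each pair. Then $\sigma_1$ marks each $\langle i,i+1\rangle$, and $\sigma_2$ carries the mark from $\langle i,j\rangle$ to $\langle i,j+1\rangle$.

## 4 Main Results and Concluding Remarks

We begin with the statement on which the claimed decidability rests. Theorems 2 and 3 below do not depend on this discussion.

**Definition 4 (Interchangeable nulls; Asuncion and Zhang, 2018a).** Let $\vec{\mathbf a}$ be a tuple of atoms over variables, in which consecutive atoms share a variable. Two nulls $n,n'$ are *$\vec{\mathbf a}$-interchangeable* if the following holds for every injective $\theta$ such that $\vec{\mathbf a}\theta$ lies in the chase and contains both nulls: some map $\theta'$ from nulls to nulls has $\theta'(n)=\theta'(n')$ and sends $\vec{\mathbf a}\theta$ into the chase.

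Their Theorem 2 asserts that, for every $D$, $\Sigma\in\mathrm{TG}$ and $\vec{\mathbf a}$, there is an $N$ such that each null outside $\mathsf{chase}^N(D,\Sigma)$ is $\vec{\mathbf a}$-interchangeable with a null inside it. Its proof sketch infers an unguarded RTC from the failure of this conclusion. That inference is invalid: $\Sigma_<$ has no RTC, and yet the conclusion fails for it.

**Theorem 1 (Unbounded nulls).** *Let $\vec{\mathbf a}$ be the tuple $\mathsf p(X,X,U),\ \mathsf p(X,Y,V),\ \mathsf p(X,Z,W),\ \mathsf m(W)$. For every $N$, some null outside $\mathsf{chase}^N(D_<,\Sigma_<)$ is $\vec{\mathbf a}$-interchangeable with no null inside it.*

*Proof.* Identify the chase with $G_<$. Choose $k\ge2$ larger than every number that occurs in $\mathsf{chase}^N(D_<,\Sigma_<)$, either alone or inside a pair. Then $k$ is a null outside this set.

Let $n$ be a null inside it. There are distinct $i,j<k$ with $n\in\{i,\langle i,i\rangle,\langle i,j\rangle\}$. The assignment

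$$(X,Y,Z,U,V,W)\mapsto(i,\ j,\ k,\ \langle i,i\rangle,\ \langle i,j\rangle,\ \langle i,k\rangle)$$

is an injective match of $\vec{\mathbf a}$ that contains $n$ and $k$. If these two nulls were interchangeable, some match would give $Z$ the same value as $X$, $U$ or $V$. But in every match $X$ and $Z$ are numbers with $X<Z$, while $U$ and $V$ are pairs. ∎

**Theorem 2 (No finite model property).** *The set $\Sigma_<$ is in TG, and $D_<\cup\Sigma_<\cup\{\neg Q_<\}$ has a model but no finite model.*

*Proof.* Membership follows from Lemma 1. The structure $G_<$ satisfies $D_<\cup\Sigma_<$. It falsifies $Q_<$ because no $\langle i,i\rangle$ belongs to $\mathsf m$.

Take any finite model of $D_<\cup\Sigma_<$. By $\sigma_e$, it contains elements $a_0,a_1,\dots$ with $\mathsf e(a_k,a_{k+1})$ for all $k$. By finiteness, $a_i=a_j$ for some $i<j$. By $\sigma_p$, for every $k$ we can choose $w_k$ with $\mathsf p(a_i,a_k,w_k)$.

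Rule $\sigma_1$ gives $\mathsf m(w_{i+1})$, and rule $\sigma_2$ gives $\mathsf m(w_{k+1})$ whenever $\mathsf m(w_k)$ holds. Hence $\mathsf m(w_j)$ holds. Since $a_j=a_i$, we also have $\mathsf p(a_i,a_i,w_j)$. So the model satisfies $Q_<$. ∎

For undecidability, we replace the transitive closure by the reachable configurations of a *two-counter machine*. Such a machine has finitely many states, among them $s_0$ and $h$, and its configurations are triples $(s,i,j)$ with $i,j\in\mathbb N$. Each of its finitely many transitions goes from a state $s$ to a state $t$ and acts on one counter. It increments the counter, decrements it provided it is positive, or leaves it unchanged provided it is zero.

We use one classical fact [Minsky, 1967, Chapter 14]: *there is a two-counter machine $M$ for which it is undecidable, given $n$, whether state $h$ is reachable from $(s_0,n,0)$.*

**Theorem 3 (Undecidability).** *There are a fixed set $\Sigma_M\in\mathrm{TG}$ and a fixed one-atom BCQ $Q_M$ such that it is undecidable, given $D$, whether $D\cup\Sigma_M\models Q_M$. The set $\Sigma_M$ has single-atom heads and predicates of arity at most three.*

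*Proof.* Use unary predicates $\mathsf z$, $\mathsf{in}$, and $\mathsf m_s$ for each state $s$ of $M$. The set $\Sigma_M$ contains $\sigma_e$, $\sigma_p$ and the start rule

$$\mathsf{in}(X)\wedge\mathsf z(Y)\wedge\mathsf p(X,Y,W)\to\mathsf m_{s_0}(W).$$

For each transition from $s$ to $t$ on the first counter, it contains the appropriate rule below:

$$
\begin{aligned}
\text{increment:}\quad&\mathsf m_s(W)\wedge\mathsf p(X,Y,W)\wedge\mathsf e(X,X')\wedge\mathsf p(X',Y,W')\to\mathsf m_t(W'),\\
\text{decrement:}\quad&\mathsf m_s(W)\wedge\mathsf p(X,Y,W)\wedge\mathsf e(X',X)\wedge\mathsf p(X',Y,W')\to\mathsf m_t(W'),\\
\text{zero test:}\quad&\mathsf m_s(W)\wedge\mathsf p(X,Y,W)\wedge\mathsf z(X)\to\mathsf m_t(W).
\end{aligned}
$$

Transitions on the second counter give the same rules with the first two arguments of every $\mathsf p$-atom exchanged. By Lemma 1, $\Sigma_M\in\mathrm{TG}$. Put $Q_M=\exists W\,\mathsf m_h(W)$ and

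$$D_n=\{\mathsf z(c_0),\ \mathsf{in}(c_n)\}\cup\{\mathsf e(c_k,c_{k+1})\mid 0\le k\le n\}.$$

It suffices to show that $D_n\cup\Sigma_M\models Q_M$ if and only if $h$ is reachable from $(s_0,n,0)$.

Suppose that $h$ is not reachable. Expand $G$ by $\mathsf z=\{0\}$, $\mathsf{in}=\{n\}$ and

$$\mathsf m_s=\{\langle i,j\rangle\mid (s,i,j)\text{ is reachable from }(s_0,n,0)\}.$$

This structure satisfies $D_n$, $\sigma_e$, $\sigma_p$ and the start rule. Each remaining rule says that the reachable configurations are closed under one transition, so it holds too. Since $\mathsf m_h$ is empty, we have a countermodel.

Suppose that $h$ is reachable, and take any model of $D_n\cup\Sigma_M$. Let $a_0,\dots,a_{n+1}$ be the values of $c_0,\dots,c_{n+1}$. Using $\sigma_e$, extend them to an infinite sequence with $\mathsf e(a_k,a_{k+1})$ for all $k$. Using $\sigma_p$, choose $w_{ij}$ with $\mathsf p(a_i,a_j,w_{ij})$ for all $i,j$.

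We claim that $\mathsf m_s(w_{ij})$ holds for every reachable $(s,i,j)$. The start rule gives this for $(s_0,n,0)$. If it holds for a configuration and a transition applies there, the rule of that transition gives it for the next configuration. The claim follows by induction on the run, and so the model satisfies $Q_M$. ∎

In particular, the 4-ExpTime upper bound claimed for BCQ-Ans under TG does not hold.

One might try to repair the definition by deleting Conditions 3 and 5, so that more tuples need a guard. This does not suffice when heads may contain two atoms, as the original definition allows.

**Proposition 1 (Two-atom heads).** *If two-atom heads are allowed, the failure of the finite model property and the undecidability of BCQ-Ans both occur for sets $\Sigma$ with the following property: for every $\langle B,H\rangle\in\Sigma^+$, each atom of $H$ contains at most one variable of $B$. For such sets, Conditions 1, 2 and 4 cannot hold together.*

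*Proof.* In $\Sigma_<$, $Q_<$ and $\Sigma_M$, replace every atom $\mathsf p(X,Y,W)$ by $\mathsf l(X,W)\wedge\mathsf r(Y,W)$. A model of the new rules becomes a model of the old rules, on the same domain, when $\mathsf p$ is defined by this conjunction. Conversely, in $G$ let $\mathsf l$ and $\mathsf r$ relate each pair to its first and second component, respectively. The conjunction then defines exactly $\mathsf p$. So the arguments about models in Theorems 2 and 3 carry over.

The stated property holds for the new rules by inspection. Consider a step (1), with the unified subsets possibly empty, and an atom $\mathbf c\in H_2$. As usual, the most general unifier involves only variables of the atoms being unified. A variable of $\mathbf c$ that is not in $B_2$ occurs in none of these atoms, nor in $B_1$. It is therefore left unchanged and does not occur in the new body. By induction, $\mathbf c$ has at most one other variable. So $\mathbf c\eta_2$ contains at most one variable of the new body. ∎

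Decidability can be recovered by requiring guards across the whole frontier, whether or not the rule is recursive.

**Definition 5 (Pairwise-guarded TGDs).** A set $\Sigma$ is *pairwise-guarded* if, in each rule, any two cyclically-affected frontier variables occur together in a body atom.

This is a small variation on the glut-frontier-guarded class of Krötzsch and Rudolph [2011], where one atom guards all such variables. Guarding by pairs comes from the clique-guarded fragment [Grädel, 1999], and the proof below follows the usual treewidth method [Baget et al., 2011; Calì et al., 2013].

The motivating example of Asuncion and Zhang consists of the rules

$$\mathsf t(X,Y)\to\exists Z\,(\mathsf t(Y,Z)\wedge\mathsf u(Y,Z)),\qquad \mathsf t(X,Y)\wedge\mathsf u(Y,Z)\to\mathsf t(Y,Z)\wedge\mathsf u(X,Y).$$

It becomes pairwise-guarded when the second rule is split, equivalently, into one rule for each head atom.

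Recall that a *tree decomposition* of a structure is a tree of sets of elements, called bags. Every element lies in a bag, the terms of every atom lie in a common bag, and the bags containing any given element form a subtree. The structure has *treewidth at most $k$* if it has such a decomposition with bags of size at most $k+1$. We use the following theorem [Courcelle, 1989]: *given a first-order sentence and a number $k$, it is decidable whether the sentence has a countable model of treewidth at most $k$.*

**Theorem 4 (Decidability under pairwise guards).** *BCQ-Ans is decidable for pairwise-guarded sets of TGDs.*

*Proof.* By induction on chase steps, a null $f_Z(\mathbf t)$ occurs only at positions in $\Omega_Z$. Hence, if such a null is an argument of a null $f_{Z'}(\mathbf t')$ of the chase, then $Z\to Z'$ is an edge.

Let $d$ be the number of existential variables of $\Sigma$. Let $K$ be the finite, computable set of terms of nesting depth at most $d$ built from the constants of $D$ and the symbols $f_Z$. A chase term $f_Z(\mathbf t)\notin K$ yields a walk with at least $d+1$ vertices that ends in $Z$. This walk repeats a vertex, so $Z$ is cyclic. Consequently, a frontier variable that is matched to a term outside $K$ is cyclically-affected.

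We build a tree decomposition along the chase, keeping $K$ in every bag. Start with the single bag $K$, which covers $D$. When a rule fires, let $F$ be the set of its frontier values outside $K$. Each term of $F$ already lies in a bag. By pairwise guardedness, any two terms of $F$ occur in a common atom that is already present, and so in a common bag.

Pairwise intersecting subtrees of a finite tree have a common node. Hence some bag contains all of $F$. Attach to it a new leaf whose bag consists of $K$ and the terms of the added head atoms. Each of these terms is in $K$, is in $F$, or has just been created. So the bags containing a given term still form a subtree.

In the limit, after discarding the terms of $K$ that do not occur in the chase, we obtain a tree decomposition of the chase. Its bags have size at most $k=|K|+v$, where $v$ is the largest number of variables in a head. If $Q$ is not entailed, the chase is a countermodel. Therefore $D\cup\Sigma\not\models Q$ if and only if $D\cup\Sigma\cup\{\neg Q\}$ has a countable model of treewidth at most $k$. Courcelle's theorem decides this. ∎

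We have shown that TG has neither the finite model property nor decidable query answering. We have not examined the claimed inclusions of other classes in TG, or the complexity of testing membership in it.

Theorem 4 is a partial replacement only. It does not assert a finite model property, which bounded treewidth alone does not imply [Ostropolski-Nalewaja and Thomazo, 2026]. It also misses the set $\{\sigma_e,\sigma_p\}$, which is sticky because no variable is repeated in a body. Some such loss is unavoidable. By the proof of Theorem 3, no class with decidable BCQ-Ans can both contain $\{\sigma_e,\sigma_p\}$ and be closed under adding finite sets of rules whose heads are unary atoms over new predicates.

## References

- [Asuncion and Zhang, 2018a] V. Asuncion and Y. Zhang. A new decidable class of tuple generating dependencies: The triangularly-guarded class. arXiv:1804.05997.
- [Asuncion and Zhang, 2018b] V. Asuncion and Y. Zhang. A new finitely controllable class of tuple generating dependencies: The triangularly-guarded class. arXiv:1805.09157.
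- [Baget et al., 2011] J.-F. Baget, M. Leclère, M.-L. Mugnier and E. Salvat. On rules with existential variables: Walking the decidability line. *Artificial Intelligence* 175.
- [Bárány et al., 2014] V. Bárány, G. Gottlob and M. Otto. Querying the guarded fragment. *Logical Methods in Computer Science* 10(2).
- [Beeri and Vardi, 1981] C. Beeri and M. Y. Vardi. The implication problem for data dependencies. *ICALP*.
- [Bourhis et al., 2017] P. Bourhis, M. Morak and A. Pieris. Making cross products and guarded ontology languages compatible. *IJCAI*.
- [Calì et al., 2012] A. Calì, G. Gottlob and A. Pieris. Towards more expressive ontology languages: The query answering problem. *Artificial Intelligence* 193.
- [Calì et al., 2013] A. Calì, G. Gottlob and M. Kifer. Taming the infinite chase: Query answering under expressive relational constraints. *Journal of Artificial Intelligence Research* 48.
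- [Courcelle, 1989] B. Courcelle. The monadic second-order logic of graphs, II: Infinite graphs of bounded width. *Mathematical Systems Theory* 21.
- [Deutsch et al., 2008] A. Deutsch, A. Nash and J. Remmel. The chase revisited. *PODS*.
- [Fagin et al., 2005] R. Fagin, P. Kolaitis, R. Miller and L. Popa. Data exchange: Semantics and query answering. *Theoretical Computer Science* 336.
- [Gogacz and Marcinkowski, 2017] T. Gogacz and J. Marcinkowski. Converging to the chase – a tool for finite controllability. *Journal of Computer and System Sciences* 83.
- [Gottlob et al., 2013] G. Gottlob, M. Manna and A. Pieris. Combining decidability paradigms for existential rules. *Theory and Practice of Logic Programming* 13.
- [Grädel, 1999] E. Grädel. Decision procedures for guarded logics. *CADE*.
- [Krötzsch and Rudolph, 2011] M. Krötzsch and S. Rudolph. Extending decidable existential rules by joining acyclicity and guardedness. *IJCAI*.
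- [Leone et al., 2012] N. Leone, M. Manna, G. Terracina and P. Veltri. Efficiently computable Datalog∃ programs. *KR*.
- [Minsky, 1967] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall.
- [Ostropolski-Nalewaja and Rudolph, 2024] P. Ostropolski-Nalewaja and S. Rudolph. The sticky path to expressive querying: Decidability of navigational queries under existential rules. *KR*.
- [Ostropolski-Nalewaja and Thomazo, 2026] P. Ostropolski-Nalewaja and M. Thomazo. Bounded treewidth rulesets are not finitely controllable. arXiv:2611.27461.
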